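\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[parfill]{parskip}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Msh}{\mathcal{M}^{\mathrm{sh}}}
\newcommand{\Mind}{\mathcal{M}^{\mathrm{ind}}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\hth}{\widehat{\bm{\theta}}}
\newcommand{\tth}{\widetilde{\bm{\theta}}}
\newcommand{\one}{\bm{1}}
\newcommand{\Ch}{\mathrm{Ch}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{example}{Example}

\title{Limits of Two-Group Inference after Cell Type Deconvolution}
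\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimated cell type proportions are routinely compared between groups as if they had been observed. For $N$ individuals and $G$ genes, Xie, Gui and Wang justify this when $N=o(G)$, and when $N=o(G^2)$ under a null hypothesis of equal means and covariances. We determine how far any method can go beyond these conditions. We study two groups in a version of their model with a fixed number of reference individuals, bounded platform effects, nondegenerate proportions away from zero and unknown sparse gene dependence. Sequencing depth and noise may depend on composition.

If all individuals share one dependence network and the null equates the first $m$ moments of the proportions, the smallest detectable mean difference has order $N^{-1/2}+G^{-m/2}$. Both conditions are thus sharp for all methods in this model, and each further moment gains a factor $G$ in cohort size. If the null equates the two distributions, the rate $N^{-1/2}$ persists until $N$ is exponential in $G$. If each individual may have its own network, the gains stop at $G^2$. For a shared network and $N$ polynomial in $G$, we also construct uniformly valid confidence sets whose diameter has optimal order at every interior point of the model with Gaussian noise.
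\end{abstract}

\section{Introduction}\label{sec:intro}

Many analyses proceed in two stages. A latent quantity is reconstructed for each subject, and the reconstructions are then compared across subjects. More subjects make the second stage more precise, but they also expose ever smaller systematic errors left by the first. One would like to know how large a study can become before these errors dominate, and whether a better method would postpone that point.

We study this question for cell type deconvolution. The expression of $G$ genes in each of $N$ bulk samples is a noisy mixture of $K$ cell type profiles. The profiles are learned from a few reference individuals measured on another platform, and the mixing proportions are compared between groups.

\citet{xie} developed the MEAD estimator for this problem. Their Theorem 4 gives two conditions under which regression on the estimated proportions is asymptotically equivalent to regression on the true ones. The first is $N=o(G)$. The second is $N=o(G^2)$, under a null hypothesis that the proportions have a common mean and covariance. The second condition is unusual: it restricts covariances although only means are compared, and it squares the admissible cohort size. Both are sufficient conditions for one estimator. Three obstacles separate them from a statement about all methods.

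First, the reference determines the cell type coordinates only up to a linear map at distance about $G^{-1/2}$ from the identity. This error is common to all individuals and does not average out.

Second, proportions are ratios. Normalizing noisy abundances creates a bias of order $1/G$, which differs between groups when their depths or noise levels differ.

Third, the usual ways to remove such a bias need a known likelihood or independent replicates. Here the design and the noise law are unknown, and genes are dependent along an unknown network.

Our main result gives the smallest mean difference between two groups that any test can detect. The model, given in Assumptions~\ref{a:design}--\ref{a:dep}, has a fixed number of reference individuals, bounded platform effects and nondegenerate interior proportions. It lets depth and noise depend on composition. The detectable difference has the following order.

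\begin{center}
\begin{tabular}{lll}
\hline
The null equates & Shared network & Individual networks\\
\hline
means & $N^{-1/2}+G^{-1/2}$ & $N^{-1/2}+G^{-1/2}$\\
means and covariances & $N^{-1/2}+G^{-1}$ & $N^{-1/2}+G^{-1}$\\
the first $m\ge3$ moments & $N^{-1/2}+G^{-m/2}$ & $N^{-1/2}+G^{-1}$\\
distributions & $N^{-1/2}+e^{-\Theta(G)}$ & $N^{-1/2}+G^{-1}$\\
\hline
\end{tabular}
\end{center}

With a shared network, which is the case treated by \citet{xie}, the thresholds $G$ and $G^2$ are therefore the first two terms of the sequence $G,G^2,G^3,\ldots$. Plugging in MEAD cannot pass $G^2$. We construct one estimator that attains the whole sequence without knowing $m$ or the network. With individual networks no method passes $G^2$, even if each gene is correlated with at most one other gene.

The same estimator yields confidence sets under a shared network for $N\le e^{cG}$, with no null hypothesis imposed. This includes the range $N\gtrsim G$, for which \citet{xie} give no general interval. When $N$ is polynomial in $G$, the diameter is governed by the differences between the moments of the two groups. No uniformly valid set has a diameter of smaller order at any interior point with Gaussian noise.

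\textbf{Related work.}
\citet{erdmann} and \citet{decals} quantify uncertainty in individual proportions. \citet{battaglia} and \citet{jiang} correct regressions on estimated latent variables such as topic shares. We know of no earlier minimax lower bound for group comparisons with an estimated reference.

The $1/G$ bias is an incidental parameter bias \citep{hahn}. In panel models with a known likelihood, identified sets can shrink exponentially \citep{chern}, and \citet{beyhum} obtain exponentially small bias. \citet{ali} determines the logarithmic minimax exponent for a mean proportion in a bivariate Poisson mixture, using polynomial approximation of the reciprocal. Our exponential lower bound is a standard moment matching argument of this kind. Our upper bound differs in that the likelihood, design and network are all unknown.

That multiplicative measurement bias distorts proportions nonlinearly is emphasized by \citet{mclaren}. Measuring such an effect by a modulus of continuity follows \citet{donoho} and \citet{cailow}. Other borrowed ideas are credited where they are used. Proofs are in the Supplementary Materials.

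\section{Model Setup and Detection Limits}\label{sec:model}

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms of a matrix. The coordinate vectors are $\bm e_k$, and $\bm g(\bm x)=\bm x/\one^\top\bm x$ is the normalization map.

\subsection{The model}

We use the reduced form of the model of \citet{xie}:
\begin{equation}\label{eq:model}
\begin{aligned}
&\text{Target data:} && \bm y_i=\bm\Lambda\bm U\bm\beta_i+\bm\epsilon_i,\quad \bm\beta_i=\gamma_i\bm p_i, && i=1,\ldots,N,\\
&\text{Reference data:} && \bm Z_j=\gamma_j^{\rm r}\bm U+\bm E_j, && j=1,\ldots,M.
\end{aligned}
\end{equation}
The matrix $\bm U\in\mathbb R^{G\times K}$ has rows $\bm\mu_g^\top$, and $\bm\Lambda=\mathrm{diag}(\lambda_g)$ holds the platform effects. The vector $\bm p_i$ lies in the simplex, and $\gamma_i$ is the depth. The number $N$ is even. The first $N/2$ individuals form group $0$ and the rest form group $1$.

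Fix known constants $K\ge2$, $M\ge2$, $s\ge1$ and $C_0$. We take $C_0$ larger than a constant depending only on $K$, so that the model contains our examples.

\begin{assumption}[Design and reference]\label{a:design}
The matrix $\bm U$ is nonrandom, with nonnegative entries summing to $KG$. It satisfies $|\bm\mu_g|\le C_0$ and $\bm U^\top\bm U/G\succeq\bm I/C_0$. The $\lambda_g$ are i.i.d.\ in $[0,C_0]$ with mean one. The $\gamma_j^{\rm r}$ are constants in $[1/C_0,C_0]$. The entries of $\bm E_j$ are centered, with fourth moments at most $C_0$.
\end{assumption}

\begin{assumption}[Target individuals]\label{a:target}
The variables $\bm\Lambda,\bm E_1,\ldots,\bm E_M,\bm\beta_1,\ldots,\bm\beta_N$ are independent. In group $a$, the vector $\bm\beta_i$ has law $\Pi_a$, with
\[
1/C_0\le\gamma_i\le C_0,\qquad \min_kp_{ik}\ge1/C_0,\qquad \E\bm\beta_i\bm\beta_i^\top\succeq\bm I/C_0 .
\]
Given all these variables, the $\bm\epsilon_i$ are independent, and their entries are centered with fourth moments at most $C_0$. The conditional law of $\bm\epsilon_i$ depends only on $(i,\bm\Lambda,\bm\beta_i)$.
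\end{assumption}

\begin{definition}[Network]
A network is a graph of maximum degree at most $s$ on a set $\mathcal V$ that contains all but at most $\sqrt G$ genes. Variables indexed by genes follow the network if any two disjoint subsets of $\mathcal V$ with no edge between them index independent collections.
\end{definition}

\begin{assumption}[Sparse dependence]\label{a:dep}
The rows of each $\bm E_j$ follow an unknown nonrandom network. So do the entries of each $\bm\epsilon_i$, given $(\bm\Lambda,\bm\beta_i)$.
\end{assumption}

Let $\Mind$ be the class of models satisfying Assumptions~\ref{a:design}--\ref{a:dep}. Let $\Msh\subset\Mind$ be the subclass in which one network serves for all individuals.

Compared with \citet{xie}, we bound $\lambda_g$, require a nondegenerate second moment of $\bm\beta_i$, and state the noise conditions conditionally. We also let the noise law depend on $\bm\beta_i$, as it does for counts.

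\begin{remark}[Depth may depend on composition]\label{r:depth}
We only bound $\gamma_i$. When the library size is set by the experiment, $\gamma_i$ is inversely proportional to the total expression of the mixture and so depends on $\bm p_i$. The simulations of \citet[Section 7]{xie} have this feature.

Our lower bounds use this freedom. If $\gamma_i$ were known to be independent of $\bm p_i$ within groups, equal mean proportions would make the two mean bulk profiles parallel. One could then test for this directly, without a reference. \citet{ali} draws a similar distinction for Poisson mixtures.
\end{remark}

\subsection{Null hypotheses and the main result}

Let $\E_a$ denote expectation in group $a$. Let $\D[\bm v_i]$ be the average of $\bm v_i$ over group $1$ minus its average over group $0$. Define
\[
\bth=\E_1\bm p-\E_0\bm p,\qquad \bth_N=\D[\bm p_i],\qquad
\Delta_j=\big|\E_1\bm p^{\otimes j}-\E_0\bm p^{\otimes j}\big| .
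\]
Thus $\bth_N$ is the oracle estimator of $\bth$. For $1\le m\le\infty$, let $H_m$ be the hypothesis that $\Delta_j=0$ for all finite $j\le m$. Then $H_1$ says that $\bth=\bm0$, and $H_2$ is the null in Theorem 4(ii) of \citet{xie}. The hypothesis $H_\infty$ says that $\bm p$ has the same law in both groups. None of them restricts depth or noise.

For a class $\mathcal M$, consider the largest type I error of a test over $H_m$ plus its largest type II error over $\{|\bth|\ge\rho\}$. Let $\rho_m(\mathcal M)$ be the infimum of those $\rho$ for which some test makes this sum at most $1/4$.

Throughout, $N$ and $G$ are sufficiently large, and limits are taken as both tend to infinity at any relative rate. Stochastic orders are uniform over the class in question. Positive constants $c,C$, and those implicit in $\asymp$ and $\lesssim$, may depend on $(K,M,s,C_0)$ and on other quantities declared fixed.

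\begin{theorem}\label{t:main}
Under Assumptions~\ref{a:design}--\ref{a:dep}, the following hold.
\begin{enumerate}[label=\alph*.]
\item For each fixed finite $m$, \ $\rho_m(\Msh)\asymp N^{-1/2}+G^{-m/2}$.
\item $N^{-1/2}+e^{-CG}\lesssim\rho_\infty(\Msh)\lesssim N^{-1/2}+e^{-cG}$.
\item For each fixed $1\le m\le\infty$, \ $\rho_m(\Mind)\asymp N^{-1/2}+G^{-\min(m,2)/2}$.
\end{enumerate}
\end{theorem}

\section{Lower Bounds}\label{sec:lower}

\subsection{Error in the reference}

Replacing $(\bm U,\bm\beta_i)$ by $(\bm U\bm T^{-1},\bm T\bm\beta_i)$ leaves the target data, and in particular the library sizes, unchanged. It replaces $\bm p_i$ by $\bm g(\bm T\bm p_i)$. For $\bm T$ near $\bm I$, put
\[
\bth(\bm T)=\E_1\bm g(\bm T\bm p)-\E_0\bm g(\bm T\bm p),\quad
\bth_N(\bm T)=\D[\bm g(\bm T\bm p_i)],\quad
\omega(t)=\sup_{\|\bm T-\bm I\|\le t}|\bth(\bm T)-\bth| .
\]
The term of order $j$ in the expansion of $\bm g(\bm T\bm p)$ around $\bm T=\bm I$ has degree $j+1$ in $\bm p$. This is why covariances matter when means are compared.

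\begin{proposition}\label{p:modulus}
For each fixed integer $d\ge1$ and all $0<t\le1/(2\sqrt K)$,
\[
\omega(t)+t^d\asymp\sum_{j=1}^{d-1}t^j\Delta_{j+1}+t^d .
\]
In particular, $\omega(t)\lesssim t^m$ under $H_m$ for finite $m$. Under $H_\infty$, $\omega(t)=0$.
\end{proposition}

\begin{example}[Equal means and variances]
Let $K=2$. In group $0$, let $p_1$ equal $0.2$ or $0.6$ with probabilities $1/4$ and $3/4$. In group $1$, let it equal $0.4$ or $0.8$ with probabilities $3/4$ and $1/4$. Then $H_2$ holds, and the third moments differ by $0.012$. For $\bm T=\mathrm{diag}(1+t,1)$ we get $\theta_1(\bm T)=0.012\,t^2+O(t^3)$. A perturbation of size $G^{-1/2}$ thus creates a mean difference of order $1/G$.
\end{example}

Call $P\in\Msh$ a \emph{Gaussian interior point} if its noise entries are independent standard normal variables, independent of everything else, all entries of $\bm U$ are at least $1/C_0$, and Assumptions~\ref{a:design}--\ref{a:target} hold with $C_0/2$ in place of $C_0$. Distances between models refer to the laws of the observed data.

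\begin{theorem}\label{t:reference}
Let $P$ be a Gaussian interior point.
\begin{enumerate}[label=\alph*.]
\item If $\|\bm T-\bm I\|\le c$, there is $P_{\bm T}\in\Msh$ with mean difference $\bth(\bm T)$ and $\mathrm{KL}(P_{\bm T},P)\le CG\|\bm T-\bm I\|^2$.
\item Some model in $\Msh$ within total variation distance $1/4$ of $P$ has a mean difference at distance at least
\begin{equation}\label{eq:local}
c\,\{N^{-1/2}+\omega(cG^{-1/2})\}
\end{equation}
from $\bth$. Consequently, a confidence set with coverage at least $7/8$ throughout $\Msh$ has diameter at least \eqref{eq:local} with $P$-probability at least $1/2$.
\item For each fixed finite $m$, one can choose $P$ satisfying $H_m$, with $\Pi_0,\Pi_1$ not depending on $N$ or $G$, so that $|\bth(\bm I+t\bm e_1\bm e_1^\top)|\asymp t^m$ as $t\downarrow0$.
\end{enumerate}
\end{theorem}

\subsection{Exact confounding with a perfect reference}

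The other two obstructions remain when the design is known.

\begin{theorem}\label{t:exact}
For all large $G$ and every even $N$, the following examples exist with one known matrix $\bm U$, with $\bm\Lambda=\bm I$ and with $\bm E_j=\bm0$.
\begin{enumerate}[label=\alph*.]
\item Two models with conditionally independent genes give the data the same law. One satisfies $H_\infty$, and the other has $|\bth|\ge e^{-CG}$.
\item A mixture of models in $\Mind$, each satisfying $H_\infty$ with networks of degree at most one, gives the data the same law as a model with conditionally independent genes and $|\bth|\ge c/G$.
\end{enumerate}
\end{theorem}

In part (b), marker genes are correlated in pairs, and the pairing changes between individuals. The proof shows that this cannot be distinguished from extra variation of order $1/G$ in the abundance of one cell type. Normalization is concave in that abundance, so the extra variation shifts the mean proportion.

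\section{Model Estimation}\label{sec:est}

Theorem~\ref{t:reference} shows that a distortion of size $G^{-1/2}$ cannot be removed. We therefore estimate the whole function $\bm T\mapsto\bth_N(\bm T)$, up to one unknown distortion of its argument. Inverses that do not exist are set to zero.

\subsection{The plug-in estimator}

Let $\widehat\gamma_j=\one^\top\bm Z_j\one/(KG)$, and define
\[
\widehat{\bm U}=\frac1M\sum_j\frac{\bm Z_j}{\widehat\gamma_j},\qquad
\widehat{\bm\Omega}=\frac1{GM(M-1)}\sum_{j\ne j'}\frac{\bm Z_j^\top\bm Z_{j'}}{\widehat\gamma_j\widehat\gamma_{j'}},\qquad
\bm L=\frac1G\widehat{\bm\Omega}^{-1}\widehat{\bm U}^\top .
\]
Then $\widehat{\bm\beta}_i=\bm L\bm y_i$ is the unconstrained MEAD estimator with equal weights. Let $\bm g_+(\bm x)=\bm g(\bm x\vee\bm0)$, taken to be $\one/K$ when $\bm x\vee\bm0=\bm0$. For a $K\times K$ matrix $\bm V$, set
\[
\tth(\bm V)=\D[\bm g_+(\bm V\widehat{\bm\beta}_i)] .
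\]
The usual plug-in contrast is $\tth(\bm I)$.

\begin{example}[The plug-in contrast stops at $G^2$]
Let $K=2$, $\bm\Lambda=\bm I$ and $\bm E_j=\bm0$, with independent standard normal target noise. Let half the rows of $\bm U$ be $2\bm e_1$ and half be $2\bm e_2$. Given $\bm\beta$, the sum and difference of the coordinates of $\widehat{\bm\beta}$ are independent normals with means $\gamma$ and $\gamma(2p_1-1)$ and variance $1/G$. Expanding the reciprocal of the sum shows that the first estimated proportion has mean
\[
p_1+\frac{2p_1-1}{2G\gamma^2}+O(G^{-2}).
\]
Give both groups the same law of $\bm p$, with $\E p_1\ne1/2$, and constant depths $1$ and $2$. Then $H_\infty$ holds, but $\tth(\bm I)$ has bias of exact order $1/G$.
\end{example}

\subsection{Rebuilding the design from the target data}

We use a few genes as instruments for the others, as in factor analysis \citep{madansky}. Draw a list $J$ of $n_J=\lceil G^{1/4}\rceil$ independent uniform genes. With $\bm L_g$ the $g$th column of $\bm L$, set
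\[
\bm z_i=\frac G{n_J}\sum_{g\in J}\bm L_gy_{ig},\quad
\bm\Sigma_z=\frac1N\sum_i\bm z_i\bm z_i^\top,\quad
\widehat{\bm B}=\frac1N\sum_i\bm y_i\bm z_i^\top\bm\Sigma_z^{-1},\quad
\widehat{\bm Q}=\bm L\widehat{\bm B}.
\]
Under a shared network, most rows of $\widehat{\bm B}$ estimate those of $\bm\Lambda\bm U$ to within $N^{-1/2}$, up to a common change of basis. The matrix $\widehat{\bm Q}$ estimates that change of basis to within $G^{-1/2}$.

A \emph{block} is a list $S\in\{1,\ldots,G\}^\ell$ of genes, and a subscript $S$ selects the corresponding rows. Define the block estimate
\[
\bm x_i(S)=(\widehat{\bm B}_S^\top\widehat{\bm B}_S)^{-1}\widehat{\bm B}_S^\top\bm y_{iS}
\quad\text{if }\ \widehat{\bm B}_S^\top\widehat{\bm B}_S/\ell\succeq\bm I/(16C_0),
\]
and $\bm x_i(S)=\bm0$ otherwise. Blocks with independent noise act as replicates in a common basis.

\subsection{Removing the normalization bias}

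Put $\tau=1/(2C_0)$. Whenever the series converges,
\begin{equation}\label{eq:series}
\bm g(\bm W\bm x)=\tau\bm W\bm x\sum_{k\ge0}(1-\tau\one^\top\bm W\bm x)^k .
\end{equation}
We estimate each power by a product over different blocks. This is a familiar way to estimate a reciprocal without bias \citep{lyne}. To handle all $\bm W$ at once, define vectors in $\mathbb R^{K+1}$ by
\[
\bm\phi(\bm x)=\big(1-\tau\one^\top\bm x,\ \tau^3\bm x/2\big),\qquad
\bm a(\bm W)=\big(1,\ -2\tau^{-2}(\bm W-\bm I)^\top\one\big).
\]
They satisfy $\bm a(\bm W)^\top\bm\phi(\bm x)=1-\tau\one^\top\bm W\bm x$. For a sequence $\bm S=(S_0,\ldots,S_k)$ of blocks, put
\[
\bm\Theta_k(\bm S)=\D\big[\bm x_i(S_0)\otimes\bm\phi(\bm x_i(S_1))\otimes\cdots\otimes\bm\phi(\bm x_i(S_k))\big].
\]

\subsection{Handling the unknown network}

For large $k$, most sequences contain dependent genes, so a median over sequences is not enough. We use the fact that any two sparse networks have many independent sequences in common. The argument resembles the overlap argument for resilient sets of \citet{steinhardt}.

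Let $\eta=\tau^2/20$, and let $\ell_0$ be a sufficiently large integer constant. For $0\le k<k_*$, use blocks of length $\ell_k$, where
\[
k_*=\Big\lfloor\frac{\eta G}{(2s+1)\ell_0^2}\Big\rfloor,\qquad
\ell_k=\max\Big\{\ell_0,\Big\lfloor\frac{G^{1/4}}{k+1}\Big\rfloor\Big\}.
\]
A \emph{rule} $\mathcal R$ consists of a graph on the genes with maximum degree at most $s$, and a family of forbidden blocks containing at most a fraction $\eta$ of all blocks. It \emph{accepts} $\bm S$ if no block of $\bm S$ is forbidden and its $(k+1)\ell_k$ genes are distinct and pairwise nonadjacent. Let $(\widehat{\bm\Theta}_k,\widehat{\mathcal R}_k)$ minimize
\begin{equation}\label{eq:loss}
\mathcal L_k(\bm\Theta,\mathcal R)=G^{-(k+1)\ell_k}\sum_{\bm S\text{ accepted by }\mathcal R}|\bm\Theta_k(\bm S)-\bm\Theta|
\end{equation}
over tensors and rules. Our estimator is
\begin{equation}\label{eq:est}
\hth(\bm V)=\tau\bm W\sum_{k<k_*}\widehat{\bm\Theta}_k[\bm a(\bm W)],\qquad \bm W=\bm V\widehat{\bm Q},
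\end{equation}
where the bracket contracts each of the last $k$ indices with $\bm a(\bm W)$.

Write $\mathcal T_\kappa=\{\bm V:\|\bm V-\bm I\|\le\kappa G^{-1/2}\}$.

\begin{theorem}\label{t:est}
There are a constant $c_*>0$ and random matrices $\bm T_*$ and $\bm T_0$, both equal to $\bm I+O_p(G^{-1/2})$, such that the following hold for every fixed $\kappa$.
\begin{enumerate}[label=\alph*.]
\item Uniformly over $\Msh$,
\[
\sup_{\bm V\in\mathcal T_\kappa}|\hth(\bm V)-\bth_N(\bm V\bm T_*)|
=O_p\big(G^{-1/8}N^{-1/2}+N^{-1}+e^{-c_*G}\big).
\]
\item Uniformly over $\Mind$,
\[
\sup_{\bm V\in\mathcal T_\kappa}|\tth(\bm V)-\bth_N(\bm V\bm T_0)|=O_p\big((NG)^{-1/2}+G^{-1}\big).
\]
\end{enumerate}
\end{theorem}

Part (b) is a uniform version of the expansion behind Theorem 4 of \citet{xie}. Part (a) makes its $1/G$ term exponentially small.

\begin{remark}[Computation]\label{r:fast}
Minimizing \eqref{eq:loss} is an exhaustive search. It is unnecessary when $\log N=o(G^{1/4})$, which includes every polynomial cohort size. In that range, draw $k_*=\lceil C\log N\rceil$ independent uniform blocks of length $\lfloor G^{1/4}\rfloor$, with $C$ large, and use
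\[
\hth(\bm V)=\tau\bm W\,\D\Big[\bm x_i(S_0)\sum_{k<k_*}\prod_{b=1}^k\{1-\tau\one^\top\bm W\bm x_i(S_b)\}\Big].
\]
This takes $O(NG)$ operations for a given $\bm V$ and also satisfies Theorem~\ref{t:est}(a).
\end{remark}

\section{Statistical Inference across the Two Groups}\label{sec:inference}

The unknown distortion can be absorbed by taking a union over $\bm V$:
\[
\mathcal C_\kappa=\big\{\bm x:\ |\bm x-\hth(\bm V)|\le\kappa N^{-1/2}\text{ for some }\bm V\in\mathcal T_\kappa\big\}.
\]

\begin{theorem}\label{t:ci}
For each fixed $\alpha\in(0,1)$ there is a constant $\kappa$ with the following property. If $N$ and $G$ are large and $N\le e^{c_*G}$, then under every model in $\Msh$, with probability at least $1-\alpha$,
\[
\bth\in\mathcal C_\kappa\qquad\text{and}\qquad
\mathrm{diam}(\mathcal C_\kappa)\le4\kappa N^{-1/2}+2\omega(3\kappa G^{-1/2}).
\]
\end{theorem}

Suppose that $N\le G^d$ for a fixed integer $d$. By Proposition~\ref{p:modulus}, this upper bound and the lower bound \eqref{eq:local} both have order
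\[
\frac1{\sqrt N}+\frac{\Delta_2}{G^{1/2}}+\frac{\Delta_3}{G}+\cdots+\frac{\Delta_d}{G^{(d-1)/2}} .
\]
For $\alpha\le1/8$, this is therefore the optimal order of the diameter at each Gaussian interior point. The set $\mathcal C_\kappa$ attains it without knowing any $\Delta_j$.

We finally turn to the form of conclusion in \citet{xie}, agreement with the oracle up to $o_p(N^{-1/2})$. For a test to inherit the power of the oracle as well as its level, the agreement must extend to local alternatives.

\begin{definition}[Oracle equivalence]
Let $N=N(G)\to\infty$. An estimator is oracle-equivalent near $H_m$ if it equals $\bth_N+o_p(N^{-1/2})$ along every sequence in $\Msh$ whose data laws are contiguous to those of a sequence in $\Msh$ satisfying $H_m$.
\end{definition}

\begin{theorem}\label{t:oracle}
For fixed finite $m$, an estimator that is oracle-equivalent near $H_m$ exists if and only if $N=o(G^m)$. In that case $\hth(\bm I)$ is one. Moreover, $\hth(\bm I)$ is oracle-equivalent near $H_\infty$ whenever $N\le e^{c_*G}$.
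\end{theorem}

\section{Discussion}\label{sec:discuss}

The threshold $G^2$ has two separate sources. One is the second-order effect of reference error, which acts through third moments and disappears when these agree. The other is normalization bias. A large cohort can remove this bias when its members share a network, and cannot in general when they do not.

The results are asymptotic, and we have not studied finite-sample performance. With a whole transcriptome, $G^2$ is far beyond present cohort sizes. The higher thresholds are more relevant to small signature panels. For instance, \citet{decals} analyze a data set with $159$ signature genes, for which $G^2$ is about $25{,}000$. Constants will matter at that scale, and our $\kappa$ is a conservative function of the model constants.

We have not matched the constants in the exponent of Theorem~\ref{t:main}(b), and we have no efficient algorithm beyond the range of Remark~\ref{r:fast}. We have also treated only two groups. With richer covariates, a regression model for the mean may itself constrain the distortion, and the limits could differ.

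\newpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\begin{center}\large\textbf{SUPPLEMENTARY MATERIALS}\end{center}

\section{Proofs}

\subsection{Proof of Proposition~\ref{p:modulus}}

Write $\bm T=\bm I+\bm H$ with $\|\bm H\|\le t$, and let $\bm b=\bm H^\top\one$. Then $|\bm b|\le\sqrt Kt\le1/2$. On the simplex,
\[
\bm g(\bm T\bm p)-\bm p=\bm H\bm p\,(\one^\top\bm p)+\bm T\bm p\sum_{j\ge1}(-\bm b^\top\bm p)^j .
\]
Hence every finite signed measure $\nu$ on the simplex satisfies
\begin{equation}\label{eq:signed}
\Big|\int\{\bm g(\bm T\bm p)-\bm p\}\,d\nu\Big|
\le3\sum_{j\ge1}(\sqrt Kt)^j\Big|\int\bm p^{\otimes(j+1)}d\nu\Big| .
\end{equation}
Take $\nu$ to be the difference between the laws of $\bm p$ in the two groups. Since $\Delta_j\le2$, this gives the upper bound and the claim for $H_\infty$.

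For the lower bound, fix $l$, choose $k\ne l$, and take $\bm T=\bm I+t\bm e_k\bm v^\top$ with $|\bm v|\le1$. The $l$th coordinate of $\bm g(\bm T\bm p)$ is $p_l/(1+t\bm v^\top\bm p)$. Therefore
\[
\sup_{|\bm v|\le1}\Big|\sum_{j=1}^{d-1}(-t)^j\int p_l(\bm v^\top\bm p)^jd\nu\Big|\le\omega(t)+Ct^d .
\]
The sum is a polynomial in $\bm v$ of degree less than $d$. All norms on such polynomials are equivalent, so its coefficients are $O(\omega(t)+t^d)$. Up to nonzero integer factors, these coefficients are the entries of $t^j\int\bm p^{\otimes(j+1)}d\nu$ with first index $l$. Varying $l$ completes the proof. \qed

We record a consequence. Apply \eqref{eq:signed} to the empirical group difference minus $\nu$. Each tensor on the right then has expected norm at most $2/\sqrt N$, because $|\bm p^{\otimes j}|\le1$. Thus
\begin{equation}\label{eq:empirical}
\E\sup_{\|\bm T-\bm I\|\le t}\big|\bth_N(\bm T)-\bth_N-\bth(\bm T)+\bth\big|\le Ct/\sqrt N .
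\end{equation}

\subsection{Proof of Theorem~\ref{t:reference}}

\textbf{Part (a).} Let $t=\|\bm T-\bm I\|$ and $c_{\bm T}=KG/(\one^\top\bm U\bm T^{-1}\one)=1+O(t)$. Define $P_{\bm T}$ by
\[
\bm U'=c_{\bm T}\bm U\bm T^{-1},\qquad \bm\beta_i'=\bm T\bm\beta_i/c_{\bm T},
\]
leaving everything else unchanged. The entries of $\bm U'$ sum to $KG$. The entries of $\bm U'-\bm U$ and $\bm\beta_i'-\bm\beta_i$ are $O(t)$, so the slack at $P$ ensures that $P_{\bm T}\in\Msh$ for small $t$. The new proportions are $\bm g(\bm T\bm p_i)$.

The target data are unchanged and are independent of the reference. The reference undergoes a Gaussian shift, so
\[
\mathrm{KL}(P_{\bm T},P)=\tfrac12\sum_j(\gamma_j^{\rm r})^2\|\bm U'-\bm U\|_F^2\le CGt^2 .
\]

\textbf{Part (b).} By part (a) and Pinsker's inequality, $\bth$ can be moved by $\omega(cG^{-1/2})$ within total variation distance $1/4$.

Next let $\bar p=\E_1p_1$, and reweight $\Pi_1$ by the density $1+h(p_1-\bar p)$, where $h=c/\sqrt N$. The new model is in $\Msh$. Its divergence from $P$ is at most $Nh^2/2$, so it is within total variation distance $1/4$ for small $c$. The coordinate $\theta_1$ moves by $h\Var_1(p_1)$. With $\bm v=\bm e_1-\bar p\one$, we have $|\bm v|^2\ge1/2$ and
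\[
\Var_1(p_1)=\E_1(\bm v^\top\bm p)^2\ge C_0^{-2}\E_1(\bm v^\top\bm\beta)^2\ge1/(2C_0^3).
\]
The larger of the two moves gives \eqref{eq:local}. A confidence set with coverage $7/8$ contains both parameter values with $P$-probability at least $1-1/8-1/8-1/4=1/2$.

\textbf{Part (c).} Assign the genes to the $K$ types as evenly as possible. Let $\bm\mu_g=(\one+K\bm e_k)/2$ for a gene assigned to type $k$. Take $\bm\Lambda=\bm I$, $\gamma_i=\gamma_j^{\rm r}=1$ and
\[
\bm p=\frac{\one}K+\frac{X}{8K(m+1)}(\bm e_1-\bm e_2)+\frac1{8K^2}\sum_{k=2}^K\varsigma_k(\bm e_k-\bm e_1).
\]
The $\varsigma_k$ are independent random signs. Independently, $X$ is $\mathrm{Binomial}(m+1,1/2)$, conditioned to be even in group $0$ and odd in group $1$. All proportions are at least $3/(4K)$. Also,
\[
\E_a(\bm v^\top\bm p)^2\ge(\bm v^\top\E_a\bm p)^2+(8K^2)^{-2}\sum_k(v_k-v_1)^2\ge c_K|\bm v|^2,
\]
where $c_K$ depends only on $K$. So this defines a Gaussian interior point.

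For any function $f$, the difference $\E_1f(X)-\E_0f(X)$ is $\pm2^{-m}$ times the $(m+1)$th finite difference of $f$ at zero. Hence $H_m$ holds, while $\delta=\E_1p_1^{m+1}-\E_0p_1^{m+1}\ne0$. For $\bm T=\bm I+t\bm e_1\bm e_1^\top$, the first coordinate of $\bm g(\bm T\bm p)$ is $1-(1-p_1)\sum_{j\ge0}(-tp_1)^j$. Therefore $\theta_1(\bm T)=(-t)^m\delta+O(t^{m+1})$. Proposition~\ref{p:modulus} gives the matching upper bound. \qed

\subsection{Proof of Theorem~\ref{t:exact}}

Use marker genes, with $\bm\mu_g=K\bm e_k$ for a marker of type $k$. Give each type at least $G/(2K)$ markers, and give type $1$ an even number $q$ of them. Let
\[
\beta_1=b(u)=(2+u)/4,\qquad u\in[-3/2,3/2].
\]
Independently of $u$, let $(\beta_2,\ldots,\beta_K)$ be the midpoint of the center and a uniformly random vertex of the simplex in $\mathbb R^{K-1}$. Then
\[
p_1=\psi(u)=1-4/(6+u).
\]
The conditions on $\bm\beta$ in Assumption~\ref{a:target} hold whenever $\Var(u)\ge1/8$.

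Markers of types $2,\ldots,K$ are observed without noise. For a marker of type $1$, the variable $y_g/K$ is Bernoulli with mean $b(u)$. If these $q$ variables are independent given $u$, the law of the data depends on the law of $u$ only through its first $q$ moments.

Let $F$ be the arcsine law on $[-1,1]$, which has variance $1/2$. Let $\Ch_j$ be the Chebyshev polynomials of the first kind, which are orthogonal under $F$. In group $0$ we always take $u\sim F$ and conditionally independent genes.

\textbf{Part (a).} In group $1$, take conditionally independent genes, and let $u$ have law $F$ or $(1+\Ch_{q+1})F$. The first choice satisfies $H_\infty$. The two laws have the same first $q$ moments, so they give the same data law. The Fourier series of $1/(6+\cos\vartheta)$ gives
\[
\int\frac{\Ch_j(u)}{6+u}\,dF(u)=\frac{(-1)^j(6-\sqrt{35})^j}{\sqrt{35}} .
\]
Hence the second choice has $|\theta_1|\ge12^{-(q+1)}/2$.

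\textbf{Part (b).} Under the null, take $u\sim F$ in group $1$ as well. Independently for each individual in this group, toss a fair coin. On heads, keep the genes conditionally independent. On tails, choose a uniform perfect matching of the $q$ markers. Given $u$ and the matching, let the pairs be independent, with probabilities
\[
b^{v+w}(1-b)^{2-v-w}+(-1)^{v+w}\sigma^2/16,\qquad v,w\in\{0,1\},
\]
where $b=b(u)$ and $\sigma=1/12$. These probabilities are positive, and the marginal means are $b$. Each outcome of the coins and matchings defines a model in $\Mind$ satisfying $H_\infty$. We show that their mixture equals a model with conditionally independent genes.

After averaging over the matching, the $q$ binary variables are exchangeable. Their law is therefore determined by the law of their sum $Y$. On tails,
\[
\E\{(1+\zeta)^Y\mid u\}=\big\{(1+b(u)\zeta)^2+(\sigma\zeta/4)^2\big\}^{q/2}.
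\]
Let $\vartheta$ be independent of $u$, with density $c_q\cos^q\vartheta$ on $(-\pi/2,\pi/2)$, where $c_q\asymp\sqrt q$. Since $q$ is even, rotation invariance gives the planar case of Hilbert's identity,
\[
(x^2+y^2)^{q/2}=c_q\int_{-\pi/2}^{\pi/2}(x\cos\vartheta+y\sin\vartheta)^q\,d\vartheta=\E(x+y\tan\vartheta)^q .
\]
Put $u'=u+\sigma\tan\vartheta$. The generating function on tails is thus $\E(1+b(u')\zeta)^q$.

This has the form of a binomial mixture, except that $b(u')$ can leave $[0,1]$. Finite exchangeable laws are in general only signed mixtures of product laws \citep{kerns}, so positivity has to be proved. Define
\[
\mathcal K(x,v)=1+2\sum_{j=1}^q\Ch_j(x)\Ch_j(v),\qquad
h(v)=\E\big[\mathcal K(u',v)\,1\{|\tan\vartheta|>6\}\big].
\]
Every polynomial $f$ of degree at most $q$ satisfies $f(x)=\int\mathcal K(x,v)f(v)\,dF(v)$ for all real $x$. Hence
\begin{equation}\label{eq:tail}
\E\big[f(u')\,1\{|\tan\vartheta|>6\}\big]=\int fh\,dF .
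\end{equation}
If $|\tan\vartheta|>6$, then $\max(1,|u'|)\le|\tan\vartheta|/4$. Also $|\Ch_j(x)|\le\{2\max(1,|x|)\}^q$ for $j\le q$. It follows that
\[
\sup_{|v|\le1}|h(v)|\le(2q+1)c_q\int_{-\pi/2}^{\pi/2}(|\tan\vartheta|/2)^q\cos^q\vartheta\,d\vartheta\le Cq^{3/2}2^{-q}.
\]
Let $F_{\rm c}$ be the subprobability law of $u'$ on the event $|\tan\vartheta|\le6$, and set
\[
F'=\tfrac12(1+h)F+\tfrac12F_{\rm c}.
\]
This measure is supported on $[-3/2,3/2]$, and $F'\ge F/4$ for large $q$. Taking $f=1$ in \eqref{eq:tail} shows that it has mass one. It is therefore a probability law with variance at least $1/8$. Taking $f(x)=(1+b(x)\zeta)^q$ shows that conditionally independent genes with $u\sim F'$ reproduce the null mixture exactly.

Under this alternative,
\[
\theta_1=\int\psi\,d(F'-F)=\tfrac12\E\big[\{\psi(u')-\psi(u)\}1\{|\tan\vartheta|\le6\}\big]+O(q^{3/2}2^{-q}).
\]
The linear Taylor term has mean zero by symmetry of $\vartheta$, and $\psi''\le-c$ on $[-3/2,3/2]$. Restricting to $|\vartheta|\le q^{-1/2}$ shows that $\E[\tan^2\vartheta\,1\{|\tan\vartheta|\le6\}]\ge c/q$. Thus $\theta_1\le-c/G$ for large $G$. \qed

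\subsection{Proof of Theorem~\ref{t:est}}

The first lemma is a variant of the consistency calculations of \citet{xie}. Let $\mathcal F_0$ be generated by the reference, $\bm\Lambda$ and all $\bm\beta_i$.

\begin{lemma}\label{l:first}
Put $\bm T_0=\bm L\bm\Lambda\bm U$. Uniformly over $\Mind$, we have $\bm T_0=\bm I+O_p(G^{-1/2})$ and
\[
\frac1N\sum_i\E(|\bm L\bm\epsilon_i|^2\mid\mathcal F_0)=O_p(G^{-1}),\qquad
\frac1N\sum_i|\widehat{\bm\beta}_i-\bm\beta_i|^2=O_p(G^{-1}).
\]
Moreover, $N^{-1}\sum_i|\bm z_i-\bm\beta_i|^2=o_p(1)$.
\end{lemma}

\begin{proof}
If variables $X_g$ with variances at most $v_g^2$ follow a network on $\mathcal V$, then
\begin{equation}\label{eq:var}
\Var\Big(\sum_gX_g\Big)\le2(s+1)\sum_gv_g^2+2\Big(\sum_{g\notin\mathcal V}v_g\Big)^2 .
\end{equation}
Let $\bm\Omega=\bm U^\top\bm U/G$. For $j\ne j'$, the averages $\widehat\gamma_j$, $\bm Z_j^\top\bm Z_{j'}/G$ and $\bm Z_j^\top\bm\Lambda\bm U/G$ have means $\gamma_j^{\rm r}$, $\gamma_j^{\rm r}\gamma_{j'}^{\rm r}\bm\Omega$ and $\gamma_j^{\rm r}\bm\Omega$. Their entries have variance $O(1/G)$ by \eqref{eq:var}. For the second average, use the union of two networks on their common vertices, which only changes constants. Thus $\widehat{\bm\Omega}$ and $\widehat{\bm U}^\top\bm\Lambda\bm U/G$ are both $\bm\Omega+O_p(G^{-1/2})$, which proves the claim about $\bm T_0$.

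Let $\zeta_g$ be the sum over $j$ of the norm of row $g$ of $\bm Z_j$. Then $\E\zeta_g^2\le C$. With probability tending to one, $|\bm L_g|\le C\zeta_g/G$ for all $g$. On this event, \eqref{eq:var} gives
\[
\E(|\bm L\bm\epsilon_i|^2\mid\mathcal F_0)\le\frac C{G^2}\Big\{\sum_g\zeta_g^2+\Big(\sum_{g\notin\mathcal V_i}\zeta_g\Big)^2\Big\},
\]
where $\mathcal V_i$ is the vertex set for individual $i$. The right side has mean $O(1/G)$. Markov's inequality and the identity $\widehat{\bm\beta}_i=\bm T_0\bm\beta_i+\bm L\bm\epsilon_i$ give the two displayed claims.

Given the data, $\bm z_i$ is an average of $n_J$ independent terms with mean $\widehat{\bm\beta}_i$. On the same event, the conditional mean of $|\bm z_i-\widehat{\bm\beta}_i|^2$ is at most $C(n_JG)^{-1}\sum_g\zeta_g^2y_{ig}^2$. This has mean $O(1/n_J)$, which proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:est}(b)]
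The map $\bm g_+$ is bounded, and it is smooth on a fixed neighborhood of the admissible values of $\bm\beta$. Hence, for $\bm V$ and $\bm T_0$ near $\bm I$ and every vector $\bm v$,
\[
\big|\bm g_+(\bm V\bm T_0\bm\beta+\bm V\bm v)-\bm g(\bm V\bm T_0\bm\beta)-\nabla\bm g(\bm\beta)\bm v\big|
\le C|\bm v|\big(|\bm v|+\|\bm V-\bm I\|+\|\bm T_0-\bm I\|\big).
\]
Apply this with $\bm\beta=\bm\beta_i$ and $\bm v=\bm L\bm\epsilon_i$. By Lemma~\ref{l:first}, the average remainder is $O_p(1/G)$, uniformly over $\mathcal T_\kappa$. The terms $\nabla\bm g(\bm\beta_i)\bm L\bm\epsilon_i$ do not involve $\bm V$, and they are independent and centered given $\mathcal F_0$. Their group difference is therefore $O_p((NG)^{-1/2})$.
\end{proof}

For the rest of this subsection the network is shared. Define
\[
\bm Q=\frac1N\sum_i\bm\beta_i\bm z_i^\top\bm\Sigma_z^{-1},\qquad
\bm B=\bm\Lambda\bm U\bm Q,\qquad \bm\xi_i=\bm Q^{-1}\bm\beta_i,\qquad
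\bm T_*=\widehat{\bm Q}\bm Q^{-1}.
\]
By Lemma~\ref{l:first}, both $\bm\Sigma_z$ and $N^{-1}\sum_i\bm\beta_i\bm z_i^\top$ equal $N^{-1}\sum_i\E\bm\beta_i\bm\beta_i^\top+o_p(1)$. Hence $\bm Q=\bm I+o_p(1)$. By the Cauchy--Schwarz inequality,
\[
\|\widehat{\bm Q}-\bm Q\|^2\le\mathrm{tr}(\bm\Sigma_z^{-1})\,\frac1N\sum_i|\widehat{\bm\beta}_i-\bm\beta_i|^2=O_p(1/G).
\]
Thus $\bm T_*=\bm I+O_p(G^{-1/2})$.

Let $\mathcal F$ be generated by $\mathcal F_0$, the list $J$ and all $\epsilon_{ig}$ with $g\in J$. The quantities $\bm z_i$, $\bm Q$, $\bm B$ and $\bm\xi_i$ are $\mathcal F$-measurable. Let $\mathcal A\in\mathcal F$ be the event on which
\begin{gather*}
J\subset\mathcal V,\qquad \|\bm Q-\bm I\|\le1/2,\qquad \bm\Sigma_z\succeq\bm I/(2C_0),\qquad \bm B^\top\bm B/G\succeq\bm I/(2C_0),\\
\tau\le\one^\top\bm\xi_i\le1/\tau\quad\text{and}\quad|\bm\xi_i|\le1/\tau\quad\text{for all }i.
\end{gather*}
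Its probability tends to one. Indeed, the first condition fails with probability at most $n_J/\sqrt G$. The fourth follows from the law of large numbers, $\E\lambda_g^2\ge1$ and $\bm Q=\bm I+o_p(1)$. The others follow from the preceding paragraph. On $\mathcal A$,
\begin{equation}\label{eq:design}
\bm y_i=\bm B\bm\xi_i+\bm\epsilon_i,\qquad
\widehat{\bm B}-\bm B=\frac1N\sum_i\bm\epsilon_i\bm z_i^\top\bm\Sigma_z^{-1}.
\end{equation}

We now work on $\mathcal A$, and all expectations and independence statements are conditional on $\mathcal F$. Call a gene \emph{free} if it lies in $\mathcal V$ and is neither in $J$ nor adjacent to $J$. The noise of the free genes has the same law given $\mathcal F$ as given $\mathcal F_0$. Call a block of length $\ell$ \emph{regular} if all its genes are free and $\bm B_S^\top\bm B_S/\ell\succeq\bm I/(4C_0)$. Put $\delta_\ell=(\ell N)^{-1/2}+N^{-1}$.

\begin{lemma}\label{l:block}
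Let $S$ be a regular block of $\ell$ distinct, pairwise nonadjacent genes. Then
\[
\E|\bm x_i(S)-\bm\xi_i|^2\le C(\ell^{-1}+N^{-1/2}).
\]
If the tensors $\bm w_1,\ldots,\bm w_N$ are jointly independent of the noise in $S$ and $\max_i\E|\bm w_i|^2\le w^2$, then
\[
\E\big|\D[(\bm x_i(S)-\bm\xi_i)\otimes\bm w_i]\big|\le C\delta_\ell\,w .
\]
The constants do not depend on $\ell$ or on the order of the tensors.
\end{lemma}

\begin{proof}
Write $\bar{\bm B}=\bm B_S/\sqrt\ell$, $\bm R=(\widehat{\bm B}_S-\bm B_S)/\sqrt\ell$ and $\bar{\bm\epsilon}_i=\bm\epsilon_{iS}/\sqrt\ell$. The rows of $\bm B$ are bounded, and the noise in $S$ is centered and independent across genes and individuals. With \eqref{eq:design}, this gives
\begin{equation}\label{eq:moments}
\E|\bar{\bm\epsilon}_i|^4\le C,\quad
\E|\bar{\bm B}^\top\bar{\bm\epsilon}_i|^2\le\frac C\ell,\quad
\E\|\bm R\|_F^2\le\frac CN,\quad
\E\|\bar{\bm B}^\top\bm R\|_F^2\le\frac C{\ell N}.
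\end{equation}
Let $\bm\Gamma=\{(\bar{\bm B}+\bm R)^\top(\bar{\bm B}+\bm R)\}^{-1}$ when the eigenvalue condition in the definition of $\bm x_i(S)$ holds, and $\bm\Gamma=\bm0$ otherwise. Then
\begin{equation}\label{eq:three}
\bm x_i(S)-\bm\xi_i=\bm A\bm\xi_i+\bm\Gamma\bar{\bm B}^\top\bar{\bm\epsilon}_i+\bm\Gamma\bm R^\top\bar{\bm\epsilon}_i,
\qquad \bm A=\bm\Gamma(\bar{\bm B}+\bm R)^\top\bar{\bm B}-\bm I .
\end{equation}
The matrices $\bm\Gamma$, $\bm\Gamma(\bar{\bm B}+\bm R)^\top$ and $\bar{\bm B}$ have bounded norm. Hence so do $\bm A$ and $\bm\Gamma\bm R^\top$.

If the eigenvalue condition holds, then $\bm A=-\bm\Gamma(\bar{\bm B}+\bm R)^\top\bm R$. If it fails, then $\bm A=-\bm I$, and regularity forces $\|\bm R\|\ge1/(4\sqrt{C_0})$. In both cases $\|\bm A\|\le C(\|\bar{\bm B}^\top\bm R\|+\|\bm R\|^2)$. Therefore
\[
\E\|\bm A\|^2\le C\,\E\|\bm A\|\le C\delta_\ell,\qquad
\E|\bm\Gamma\bm R^\top\bar{\bm\epsilon}_i|^2\le C\,\E\big(\|\bm R\|\,|\bar{\bm\epsilon}_i|^2\big)\le CN^{-1/2}.
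\]
Together with \eqref{eq:moments} and \eqref{eq:three}, this proves the first claim.

For the second, condition also on the $\bm w_i$, and put $\bar w^2=N^{-1}\sum_i|\bm w_i|^2$. Boundedness of $\bm\xi_i$ and independence across individuals give
\[
|\D[\bm\xi_i\otimes\bm w_i]|\le C\bar w,\quad
\E|\D[\bar{\bm B}^\top\bar{\bm\epsilon}_i\otimes\bm w_i]|^2\le\frac{C\bar w^2}{\ell N},\quad
\E|\D[\bar{\bm\epsilon}_i\otimes\bm w_i]|^2\le\frac{C\bar w^2}N .
\]
The matrices $\bm A$, $\bm\Gamma$ and $\bm R$ do not depend on $i$, so they can be taken outside $\D$. The three terms of \eqref{eq:three} then contribute at most $C\delta_\ell\bar w$, $C\bar w/\sqrt{\ell N}$ and $C\bar w/N$ in expected norm. The last bound uses the Cauchy--Schwarz inequality. Finally, $\E\bar w\le w$.
\end{proof}

Put $r=1-\tau^2/4=1-5\eta$ and $\bm\Theta_k^*=\D[\bm\xi_i\otimes\bm\phi(\bm\xi_i)^{\otimes k}]$.

\begin{lemma}\label{l:product}
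Suppose that $\bm S$ consists of $k+1$ regular blocks of length $\ell\ge\ell_0$, whose genes are all distinct and pairwise nonadjacent. If $\ell_0$ and $N$ are large enough, then
\[
\E|\bm\Theta_k(\bm S)-\bm\Theta_k^*|\le C(k+1)r^k\delta_\ell .
\]
\end{lemma}

\begin{proof}
On $\mathcal A$ we have $|\bm\phi(\bm\xi_i)|\le(1-\tau^2)+\tau^2/2$. The first part of Lemma~\ref{l:block} then gives $\E|\bm\phi(\bm x_i(S_b))|^2\le r^2$ for large $\ell_0$ and $N$. It also gives $\E|\bm x_i(S_0)|^2\le C$.

Given $\mathcal F$, the array $(\bm x_i(S_b))_{i\le N}$ is a function of the noise in $S_b$ alone. These arrays are therefore independent across $b$. Replace $\bm x_i(S_b)$ by $\bm\xi_i$ for one $b$ at a time. Since $\bm\phi$ is affine, each of the $k+1$ differences has the form in the second part of Lemma~\ref{l:block}, up to a bounded linear map on one index and a permutation of indices. Tensor norms are multiplicative, so independence gives $\E|\bm w_i|^2\le Cr^{2k}$ for the product $\bm w_i$ of the other factors. Summing the $k+1$ bounds proves the lemma.
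\end{proof}

\begin{lemma}\label{l:rule}
If $\ell_0$, $N$ and $G$ are large enough, then for every $k<k_*$,
\[
\E|\widehat{\bm\Theta}_k-\bm\Theta_k^*|\le C(k+1)\{r/(1-3\eta)\}^k\delta_{\ell_k}.
\]
\end{lemma}

\begin{proof}
Write $\ell=\ell_k$. A uniform block is an i.i.d.\ sample of genes. By Chebyshev's inequality and a union bound, the fraction of blocks that are not regular is at most
\begin{equation}\label{eq:irregular}
C/\ell+\ell\{\sqrt G+(s+1)n_J\}/G .
\end{equation}
Since $\ell_0\le\ell\le G^{1/4}$, this is at most $\eta$. The true network, together with the blocks that are not regular, therefore defines an $\mathcal F$-measurable rule $\mathcal R^*$. Lemma~\ref{l:product} applies to every sequence that it accepts, so
\[
\E\mathcal L_k(\bm\Theta_k^*,\mathcal R^*)\le C(k+1)r^k\delta_\ell .
\]

Now take any two rules, and draw uniform blocks one at a time. Each previously drawn gene excludes at most $2s+1$ genes, namely itself and its neighbors in the two graphs. Given the earlier blocks, the next block violates one of the rules with probability at most
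\[
2\eta+(2s+1)(k+1)\ell^2/G\le3\eta,
\]
by the choice of $k_*$ and $\ell_k$. Thus a fraction at least $(1-3\eta)^{k+1}$ of all sequences is accepted by both rules.

This holds for every pair of rules, and so for $\widehat{\mathcal R}_k$ and $\mathcal R^*$. Summing the triangle inequality over the sequences that both accept gives
\[
(1-3\eta)^{k+1}|\widehat{\bm\Theta}_k-\bm\Theta_k^*|
\le\mathcal L_k(\widehat{\bm\Theta}_k,\widehat{\mathcal R}_k)+\mathcal L_k(\bm\Theta_k^*,\mathcal R^*)
\le2\mathcal L_k(\bm\Theta_k^*,\mathcal R^*).
\]
Taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:est}(a) and Remark~\ref{r:fast}]
Let $\bar r=r(1+\eta)/(1-3\eta)$, which is less than one. Since $\widehat{\bm Q}=\bm I+o_p(1)$, with probability tending to one we have $\|\bm W\|\le2$ and $|\bm a(\bm W)|\le1+\eta$ for all $\bm W=\bm V\widehat{\bm Q}$ with $\bm V\in\mathcal T_\kappa$. On this event and $\mathcal A$, the series \eqref{eq:series} converges at $\bm x=\bm\xi_i$, with ratio at most $\bar r$ in absolute value. Also $\bm W\bm\xi_i=\bm V\bm T_*\bm\beta_i$. Hence
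\[
\bth_N(\bm V\bm T_*)=\tau\bm W\sum_{k\ge0}\bm\Theta_k^*[\bm a(\bm W)],
\]
and comparison with \eqref{eq:est} gives
\[
\sup_{\bm V\in\mathcal T_\kappa}|\hth(\bm V)-\bth_N(\bm V\bm T_*)|
\le C\sum_{k<k_*}(1+\eta)^k|\widehat{\bm\Theta}_k-\bm\Theta_k^*|+C\bar r^{\,k_*}.
\]
We have $\ell_k\ge G^{1/4}/\{2(k+1)\}$. By Lemma~\ref{l:rule}, the conditional mean of the sum is at most
\[
C\sum_{k\ge0}(k+1)^{3/2}\bar r^{\,k}\big(G^{-1/8}N^{-1/2}+N^{-1}\big).
\]
Since $k_*\asymp G$, Markov's inequality proves part (a).

For Remark~\ref{r:fast}, use \eqref{eq:irregular} and a union bound. All the sampled blocks are regular, with distinct and pairwise nonadjacent genes, except with probability $O(k_*G^{-1/4}+k_*^2G^{-1/2})=o(1)$. On this event, repeat the argument with $\bm\Theta_k(S_0,\ldots,S_k)$ in place of $\widehat{\bm\Theta}_k$ and Lemma~\ref{l:product} in place of Lemma~\ref{l:rule}. The choice of $k_*$ makes $\bar r^{\,k_*}\le1/N$.
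\end{proof}

\subsection{Proofs of Theorems~\ref{t:main}, \ref{t:ci} and \ref{t:oracle}}

Combine Theorem~\ref{t:est} with \eqref{eq:empirical}. Uniformly over $\bm V\in\mathcal T_\kappa$,
\begin{align}
\hth(\bm V)&=\bth(\bm V\bm T_*)+(\bth_N-\bth)+o_p(N^{-1/2})+O_p(e^{-c_*G})&&\text{on }\Msh,\label{eq:key1}\\
\tth(\bm V)&=\bth(\bm V\bm T_0)+(\bth_N-\bth)+o_p(N^{-1/2})+O_p(G^{-1})&&\text{on }\Mind.\label{eq:key2}
\end{align}
Also $\E|\bth_N-\bth|^2\le4/N$.

\begin{proof}[Proof of Theorem~\ref{t:main}]
\emph{Upper bounds.} In parts (a) and (b), let $\rho^*$ be the claimed upper rate. Choose $\kappa$ so that $\bm T_*^{-1}\in\mathcal T_\kappa$ with probability at least $15/16$, and let $Y=\sup_{\bm V\in\mathcal T_\kappa}|\hth(\bm V)|$.

Under $H_m$, Proposition~\ref{p:modulus} and \eqref{eq:key1} give $Y=O_p(\rho^*)$. Choose $C_1$ so that rejecting when $Y>C_1\rho^*$ has type I error at most $1/8$. Under any model, taking $\bm V=\bm T_*^{-1}$ gives $Y\ge|\bth|-O_p(\rho^*)$ on the event $\bm T_*^{-1}\in\mathcal T_\kappa$. The type II error is therefore at most $1/8$ when $|\bth|\ge C_2\rho^*$ with $C_2$ large. For part (c), use $\tth$ and \eqref{eq:key2} in the same way.

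\emph{Lower bounds.} Suppose that a null law, or a mixture of null laws, is within total variation distance $1/4$ of an alternative. Then the two error probabilities of any test sum to at least $3/4$.

Theorem~\ref{t:reference}(b), applied at the point in Theorem~\ref{t:reference}(c), now proves part (a). Applied at a Gaussian interior point with $\Pi_0=\Pi_1$, it gives $\rho_\infty(\Msh)\gtrsim N^{-1/2}$. Theorem~\ref{t:exact}(a) completes part (b). These bounds also hold for the larger class $\Mind$. Since $H_\infty$ implies $H_m$, Theorem~\ref{t:exact}(b) gives $\rho_m(\Mind)\gtrsim1/G$ for every $m$. This completes part (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:ci}]
Choose $\kappa$ so that, with probability at least $1-\alpha/2$, both $\bm T_*$ and $\bm T_*^{-1}$ lie in $\mathcal T_\kappa$ and $|\bth_N-\bth|\le\kappa/(2\sqrt N)$. Since $e^{-c_*G}\le1/N$, the remainders in \eqref{eq:key1} are $o_p(N^{-1/2})$. With probability at least $1-\alpha$, we therefore have in addition
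\[
|\hth(\bm V)-\bth(\bm V\bm T_*)|\le\kappa N^{-1/2}\qquad\text{for all }\bm V\in\mathcal T_\kappa .
\]
Taking $\bm V=\bm T_*^{-1}$ shows that $\bth\in\mathcal C_\kappa$. For large $G$ we have $\bm V\bm T_*\in\mathcal T_{3\kappa}$. So every point of $\mathcal C_\kappa$ is within $2\kappa N^{-1/2}+\omega(3\kappa G^{-1/2})$ of $\bth$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:oracle}]
\emph{Sufficiency.} Suppose that $N=o(G^m)$, or that $m=\infty$ and $N\le e^{c_*G}$. Along a null sequence, \eqref{eq:key1} and Proposition~\ref{p:modulus} give, for each fixed $\kappa$,
\[
Y_\kappa:=\sup_{\bm V\in\mathcal T_\kappa}|\hth(\bm V)-\hth(\bm I)|=o_p(N^{-1/2}).
\]
The variable $Y_\kappa$ is a function of the data and of independent randomization. The same bound therefore holds along any contiguous sequence. Along that sequence, on the event $\bm T_*^{-1}\in\mathcal T_\kappa$, Theorem~\ref{t:est}(a) gives
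\[
|\hth(\bm I)-\bth_N|\le Y_\kappa+|\hth(\bm T_*^{-1})-\bth_N|=o_p(N^{-1/2}).
\]
The probability of this event can be made arbitrarily close to one by increasing $\kappa$.

\emph{Necessity.} Take $P$ from Theorem~\ref{t:reference}(c), and let $\bm T=\bm I+G^{-1/2}\bm e_1\bm e_1^\top$. Construct $P$ and $P_{\bm T}$ from the same variables $\bm\beta_i$, as in the proof of Theorem~\ref{t:reference}(a). The two joint laws of these variables and the data differ only by a Gaussian shift of bounded norm in the reference. They are therefore mutually contiguous.

An oracle-equivalent estimator equals $\bth_N(\bm I)+o_p(N^{-1/2})$ under $P$. It equals $\bth_N(\bm T)+o_p(N^{-1/2})$ under $P_{\bm T}$, and hence also under $P$. Subtracting and using \eqref{eq:empirical} gives $|\bth(\bm T)|=o(N^{-1/2})$. Since $|\bth(\bm T)|\asymp G^{-m/2}$, it follows that $N=o(G^m)$.
\end{proof}

\end{document}
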